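# Recursive U-quantiles of a time series: how many observations must be stored?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Absolute regularity, incomplete designs, limited memory, minimax bound, on-line estimator, U-quantiles.

*AMS 2020 subject classifications.* Primary 62L20; secondary 62C20, 62G20, 62M10.

## Abstract

Let $h$ be a symmetric function of two arguments and $\{X_i\}$ a stationary, geometrically $\beta$-mixing sequence with marginal $F$. We estimate a quantile of $h(X,X')$, where $X$ and $X'$ are independent draws from $F$, by on-line procedures that store $M$ observations and see the data only through $h$. For independent data, Hössjer (1997) attained the asymptotic variance $\sigma^2+\tau^2/M$, where $\sigma^2$ belongs to the off-line U-quantile. Under dependence his estimator is in general inconsistent. Assuming smoothness at the quantile, and letting $M=M_n$ increase slowly to infinity, we construct a recursive estimator with normalized mean squared error
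$$\sigma^2+\tau^2(\log\log n)^2/M_n$$
to leading order. No procedure improves on this by a constant factor uniformly over kernels and processes, even if it selects the stored observations adaptively. Full efficiency is uniformly attainable if and only if $M_n/(\log\log n)^2\to\infty$. For fixed $M\ge2$ the minimax rate is $n^{-1/2}\log\log n$.

## 1 Introduction

Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary, with values in a standard Borel space and marginal distribution $F$. Let $h$ be a real, symmetric and measurable function of two arguments. Put $H(x)=P(h(X,X')\le x)$, where $X$ and $X'$ are independent with law $F$. For a fixed $0<p<1$ we wish to estimate
$$\theta=\inf\{x;\ H(x)>p\}$$
from $X_1,\dots,X_n$. The off-line estimator, the U-quantile, is the $p$-quantile of all $h(X_i,X_t)$, $i<t\le n$. The Hodges–Lehmann, Bickel–Lehmann and Theil–Sen estimators are of this kind.

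Hössjer (1997), extending Holst (1987), showed how to estimate $\theta$ on-line from independent data. In his design (D2), each new observation is paired with its $\gamma$ predecessors, and the resulting scores drive a stochastic approximation. The loss of efficiency is of order $1/\gamma$, so any unbounded memory makes it vanish.

Data that arrive on-line are often dependent, and then neighbouring pairs have the wrong distribution. For $h=|x-x'|$, $\gamma=1$ and a Gaussian AR(1) process with coefficient $\varphi$, the design aims at $\theta\sqrt{1-\varphi}$. One could use only pairs that are far apart. Under geometric mixing this calls for lags of order $\log n$, and for nearly as many stored observations (Proposition 1). We ask how much memory is really needed.

A *procedure with memory $M$* chooses index sets
$$S_1=\emptyset,\qquad S_{t+1}\subset S_t\cup\{t\},\qquad |S_t|\le M, \tag{1.1}$$
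and at time $t$ observes $h(X_i,X_t)$ for $i\in S_t$. The set $S_{t+1}$ and the estimate may depend on all values observed so far and on an independent random seed. We will see that the critical memory is
$$\ell_n^2,\qquad \ell_n=\log\log n .$$

Our estimator works in blocks. A block has integer parameters $L\ge3$ and $M\ge2$, and a threshold $\vartheta$. Put
$$N=L^5,\quad \Lambda=1+\sum_{k=1}^L\frac1k,\quad J=\Big\lfloor \frac{N(1-1/L)}{\Lambda}\Big\rfloor,\quad \gamma=\lfloor\min(M,\Lambda)^{1/4}\rfloor ,$$
and number the observations of the block $1-2L,\dots,N+2L$. The first $L$ of them will not be used. The memory has two parts.

**(i) A window** holds the last $\gamma$ observations. It gives Hössjer's score
$$r_t=\frac1\gamma\sum_{k=1}^\gamma y_{t-k,t},\qquad y_{it}=1\{h(X_i,X_t)\le\vartheta\}-p .$$

**(ii) Each of $M'=M-\gamma$ cells** holds one observation for a random lifetime $T\le 2L$, where
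$$P(T\ge k)=1/\min(k,L),\qquad 1\le k\le 2L .$$
Thus $ET=\Lambda$. The cell stores $X_{i_1},\dots,X_{i_J}$ in turn, with $i_{l+1}=i_l+T_l$ and $P(i_1=k)=P(T\ge k)/\Lambda$. All these variables are independent, within and between cells, and independent of the data. An index $i_l>N$ is discarded.

A stored observation compares each new score with its own running average. With $z_{i,k}=y_{i,i+k}-r_{i+k}/2$ and $\bar z_{i,k}=(z_{i,1}+\dots+z_{i,k})/k$, it contributes
$$D(i,T)=\sum_{\gamma<k\le T}\big(z_{i,k}-\bar z_{i,\min(k-1,L)}\big). \tag{1.2}$$
The score of the block is
$$\Psi(\vartheta)=\frac1N\sum_{t=1}^N r_t+\frac1{JM'}\sum_{\text{cells}}\ \sum_{l=1}^J D(i_l,T_l). \tag{1.3}$$

Now let $\{M_n\}$ be a nondecreasing sequence of memories. Block $j$ uses $L_j=\lceil\log(j+15)\log\log(j+15)\rceil$ and the memory allowed at its start. Write $[x]_a^b=\max(a,\min(x,b))$, and let $B$ be a known constant with $|\theta|\le B-1$. Starting from $\vartheta_1=0$, put
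$$\vartheta_{j+1}=\big[\vartheta_j-j^{-2/3}\Psi_j(\vartheta_j)\big]_{-B}^{B},\qquad \hat\theta_n=\frac1\nu\sum_{j=1}^\nu\vartheta_j , \tag{1.4}$$
where $\nu$ is the number of blocks completed at time $n$. Each step takes $O(M_n)$ operations, and $O(M_n)$ numbers are kept besides the stored observations. The mixing rate need not be known.

Several ingredients have earlier sources. The averaging in (1.4) is that of Polyak and Juditsky (1992), and the lifetimes are a truncated form of those in reservoir sampling (Vitter, 1985). Removing a bias by a telescoping sum is the idea of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), where a squared logarithm also appears in the critical case. Frikha (2016) brought it into stochastic approximation, and Dorfman and Levy (2022) applied it to Markovian data. Finite buffers have been studied in pairwise learning from independent data (Wang et al., 2013; Kar et al., 2013), and Nunkesser (2026) updates the U-quantile of a sliding window exactly. We know of no earlier determination of the memory needed to estimate $\theta$ from dependent data.

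Section 2 recalls the results for independent data and gives a bound for fixed designs. Section 3 states the main results, which are proved in Sections 4 and 5.

## 2 Asymptotic results for fixed designs

Suppose that $H$ has a derivative $f>0$ at $\theta$. The Hoeffding decomposition of the score is
$$\psi(x,x')=1\{h(x,x')\le\theta\}-p=g(x)+g(x')+G(x,x'),$$
where $g(x)=E\psi(x,X')$ and $EG(x,X')=0$. With $X'$ independent of the process, let
$$\Gamma_k=E\,G(X',X_0)G(X',X_k),\qquad \sigma^2=\frac4{f^2}\sum_{k\in\mathbb Z}E\,g(X_0)g(X_k),\qquad \tau^2=\frac1{f^2}\sum_{k\in\mathbb Z}\Gamma_k .$$
Under mixing and regularity conditions, $\sigma^2$ is the asymptotic variance of the U-quantile (Wendler, 2011). For independent data, Theorem 2 of Hössjer (1997) gives the asymptotic variance $\sigma^2+\tau^2/M$ for design (D2) with $\gamma=M$. Its counterpart under dependence will be
$$V_n=\sigma^2+\tau^2\ell_n^2/M_n .$$

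To see where $V_n$ first appears, consider the linear term $f^{-1}\sum w_{it}\psi(X_i,X_t)$ of a weighted incomplete U-quantile. If the mean score at lag $k$ is only known to be at most $\rho^k$ in modulus, for some $0<\rho<1$, a bias of order $n^{-1/2}$ is guaranteed exactly when
$$\sum_{k\ge1}\rho^k\Big|\sum_i w_{i,i+k}\Big|=O(n^{-1/2}). \tag{2.1}$$
This protection has a cost for every kernel, even when the data happen to be independent.

**Proposition 1** *Let the data be i.i.d., with $\sigma,\tau>0$. Let $\{S_t\}$ be non-random sets satisfying (1.1) with $M=M_n\ge1$. Let $w_{it}$, $i\in S_t$, $t\le n$, be non-random weights that sum to one and satisfy (2.1). Then*
$$n\operatorname{Var}\Big(f^{-1}\sum w_{it}\psi(X_i,X_t)\Big)\ge(1-o(1))V_n .$$
*If the weights are non-negative, the left-hand side is also at least $(1-o(1))\,\sigma^2\log n/(4M_n\ell_n)$.*

So ordinary incomplete designs need a memory of order at least $\log n/\log\log n$ to be efficient. The negative weights in (1.2) are essential.

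## 3 On-line estimator and lower bound

Here is a heuristic explanation of $V_n$. An observation stored for $2k$ steps measures how the mean score changes between lags of order $k$ and $2k$. Its own term $g(X_i)$ cancels, so the measurement has variance of order $1/k$, and it occupies a cell for a time of order $k$. Every doubling of the lag is therefore equally expensive. About $\ell_n$ doublings are needed to reach lag $\log n$. They share the memory and their errors add up, which gives the factor $\ell_n^2$.

Let $\beta(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Fix $0<\rho<1$ and $B\ge4/(p(1-p))$. Let $\mathcal P$ be the class of all pairs of a kernel and a stationary process that satisfy:

**(A)** $\beta(k)\le B\rho^k$ for all $k\ge1$.

**(B)** $|\theta|\le B-1$, and for some $f\in[1/B,B]$ we have $|H(x)-p-f(x-\theta)|\le B(x-\theta)^2$ for all $x$.

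**(C)** $P(|h(X_0,X_k)-\theta|\le x)\le Bx$ for all $k\ge1$ and $x>0$.

**Theorem 1** *Let $M_n\ge2$ be nondecreasing, with $M_{2n}/M_n\to1$. Then the estimator (1.4) has memory $M_n$, and*
$$nE(\hat\theta_n-\theta)^2=V_n+\varepsilon_n\,(1+\ell_n^2/M_n),$$
*where $\varepsilon_n=O(1)$ uniformly on $\mathcal P$. If $M_n\to\infty$, then $\varepsilon_n\to0$ uniformly on $\mathcal P$. If in addition $\sigma,\tau>0$, then*
$$\sqrt{n/V_n}\,(\hat\theta_n-\theta)\xrightarrow{\mathcal L}N(0,1).$$

**Theorem 2** *Let $M_n\ge1$ be arbitrary and $0<\varepsilon<1$. There are constants $0<\sigma_0\le\tau_0$, and families $\mathcal P_n\subset\mathcal P$ on which $\sigma\to\sigma_0$ and $\tau\to\tau_0$ uniformly, with the following property. For all large $n$, every procedure $\tilde\theta_n$ with memory $M_n$ satisfies*
$$\sup_{\mathcal P_n}\ nE(\tilde\theta_n-\theta)^2\ge(1-\varepsilon)\big(\sigma_0^2+\tau_0^2\ell_n^2/M_n\big).$$
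*The processes in $\mathcal P_n$ have $\beta(1)\le n^{-1/3}$.*

**Corollary 1** *Let $M_n$ be as in Theorem 1. The minimax mean squared error over $\mathcal P$, among procedures with memory $M_n$, is of exact order $(1+\ell_n^2/M_n)/n$. There are such procedures with*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \{nE(\tilde\theta_n-\theta)^2-\sigma^2\}\le0$$
*if and only if $M_n/\ell_n^2\to\infty$.*

*Proof.* Since $\sigma$ and $\tau$ are bounded on $\mathcal P$, only the necessity in the last claim needs comment. If $\ell_n^2/M_n\ge c>0$ along a subsequence, apply Theorem 2 with $\varepsilon<(1-\varepsilon)c$. □

Theorem 2 is a minimax statement over kernels as well as processes. It is not a bound for each kernel. For instance, the values of $(x+x')/2$ reveal the data, and (1.1) places no limit on remembering kernel values. For a given kernel we have only Proposition 1. We do not treat kernels with more than two arguments or slower mixing rates, and for bounded $M$ we determine the order of the risk but not its constant.

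## 4 Proof of Theorem 1

Constants $C$ and $O$-terms are uniform on $\mathcal P$. Write $g_i=g(X_i)$, $G_{it}=G(X_i,X_t)$ and $\lambda=\rho^{1/6}$. For a sequence $w$, let $\|w\|$ be its Euclidean norm and $\nabla w(k)=w(k+1)-w(k)$. For random variables, $\|\cdot\|_q$ is the $L^q$-norm. The first lemma is a variant of an argument of Yoshihara (1976).

**Lemma 1** *We have $|\Gamma_j|\le C\lambda^{|j|}$. For $i<t$, $i'<t'$ and $0\le j<t-i$,*
$$|EG_{it}|\le C\lambda^{t-i},\qquad |\operatorname{Cov}(G_{it},G_{i't'})|\le C\lambda^{|i-i'|+|t-t'|}, \tag{4.1}$$
$$|\operatorname{Cov}(G_{it},G_{i,t-j})-\Gamma_j|\le C\lambda^{t-j-i}. \tag{4.2}$$
*For non-random coefficients,*
$$\operatorname{Var}\sum_i a_ig_i\le C\sum_i a_i^2,\qquad \operatorname{Var}\sum_{i<t}a_{it}G_{it}\le C\sum_{i<t}a_{it}^2 . \tag{4.3}$$

*Proof.* Making the observations on the two sides of a gap of length $k$ independent changes a bounded expectation by $O(\rho^k)$. This gives the bounds on $\Gamma_j$, $EG_{it}$ and $Eg_ig_t$, and also (4.2).

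For the covariance in (4.1), let $d=\max(|i-i'|,|t-t'|)\ge1$. Order the four indices and cut at every gap of length at least $d/3$. The two indices at distance $d$ fall in different groups. Making the groups independent costs $O(\rho^{d/3})$. If some group is a singleton, the covariance then vanishes because $G$ is degenerate. Otherwise there are two groups of two. They are not $\{i,i'\},\{t,t'\}$, by the definition of $d$. They are not $\{i,t'\},\{i',t\}$, since $i<t$ and $i'<t'$. Hence they are $\{i,t\},\{i',t'\}$, and the covariance again vanishes.

Finally, (4.3) holds because both covariance matrices have bounded absolute row sums. □

Lemmas 2–4 concern a single block.

**Lemma 2** *Averaging over $T$ alone,*
$$E_TD(i,T)=\zeta_i:=\frac1L\sum_{k=L+1}^{2L}z_{i,k}-\bar z_{i,\gamma}. \tag{4.4}$$
*Moreover $D(i,T)=\sum_k w_T(k)z_{i,k}$, where $w_T$ vanishes outside $[1,T]$, sums to zero, and satisfies*
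$$\max_k|w_T(k)|+\|\nabla w_T\|\le C(1+\log T),\qquad E\|w_T\|^2=\Lambda+O(\Lambda^{1/2}).$$

*Proof.* We have $(z_{i,k}-\bar z_{i,k-1})/k=\bar z_{i,k}-\bar z_{i,k-1}$. So the terms with $k\le L$ in $E_TD(i,T)$ add up to $\bar z_{i,L}-\bar z_{i,\gamma}$. The others add up to $L^{-1}\sum_{k=L+1}^{2L}z_{i,k}-\bar z_{i,L}$. This proves (4.4).

Note that $T\in\{1,\dots,L-1,2L\}$. With $T'=\min(T,L)$,
$$w_T(k)=1\{k>\gamma\}-\sum_{l=\max(k,\gamma)}^{T'-1}\frac1l-1\{T=2L\},\qquad 1\le k\le T',$$
and $w_T(k)=1$ for $L<k\le T$. Apart from at most four jumps, the increments are bounded by $1/k$. This gives the first bound.

The coefficient vectors of $z_{i,k}-\bar z_{i,k-1}$, $\gamma<k\le L$, sum to zero, are orthogonal, and have squared norms $k/(k-1)$. The coefficient vector of $\sum_{k=L+1}^{2L}(z_{i,k}-\bar z_{i,L})$ sums to zero, is orthogonal to them, and has squared norm $2L$. Hence
$$E\|w_T\|^2=\sum_{k=\gamma+1}^L\frac1{k-1}+2=\Lambda+O(\log2\gamma).\qquad\square$$

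By Hoeffding's inequality, a given cell discards an index with probability
$$P(i_J>N)\le\exp\Big(-\frac{2(N/2L)^2}{J(2L)^2}\Big)\le e^{-L/8}. \tag{4.5}$$
Also $|D|\le6L$. If we let all $J$ lifetimes run, if necessary beyond the block, $\Psi$ therefore changes by at most $6Le^{-L/16}$ in $L^2$. We make this change when computing means and variances.

**Lemma 3** *For every $\vartheta$ we have $|\Psi(\vartheta)|\le7L$ and*
$$|E\Psi(\vartheta)-H(\vartheta)+p|\le C(\rho^L+Le^{-L/16}),\qquad \|\Psi(\vartheta)-\Psi(\theta)\|_2\le CL|\vartheta-\theta|^{1/2}.$$

*Proof.* Given the lifetimes, $\Psi$ is a linear combination of the $y_{it}$ whose coefficients have absolute sum at most $7L$. Together with (C), this gives the first and last claims. By (4.4) and stationarity,
$$E\Psi=Er_0+E\zeta_0=\frac1L\sum_{k=L+1}^{2L}Ey_{0k},$$
which is within $\beta(L)$ of $H(\vartheta)-p$. □

**Lemma 4**
$$N\operatorname{Var}\Psi(\theta)=f^2\Big(\sigma^2+\tau^2\frac{\Lambda^2}{M}\Big)+O\Big(\gamma^{-1/2}\Big(1+\frac{\Lambda^2}M\Big)\Big).$$

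*Proof.* Let $Z=\sum_{l\le J}D(i_l,T_l)$ be the total of one cell. Given the data $\mathbf X$, the cells are i.i.d., so
$$\operatorname{Var}\Psi=\operatorname{Var}E(\Psi|\mathbf X)+\frac{\operatorname{Var}Z-\operatorname{Var}E(Z|\mathbf X)}{J^2M'} . \tag{4.6}$$

*The conditional means.* Put $u_i=P(i\in\{i_1,\dots,i_J\})$. The renewal process is stationary, so $u_i\le1/\Lambda$, and $\sum u_i=J$. By (4.4), $E(Z|\mathbf X)=\sum u_i\zeta_i$. The $\zeta_i$ are shifts of one linear combination of $y$'s, whose coefficients have absolute sum at most 3. Hence (4.3) and Minkowski's inequality give $\operatorname{Var}\sum a_i\zeta_i\le C\sum a_i^2$. In particular,
$$\operatorname{Var}E(Z|\mathbf X)\le CJ/\Lambda . \tag{4.7}$$
By (4.5) and $J\Lambda=N(1+O(1/L))$,
$$\sum_i\Big(\frac{u_i}J-\frac{1\{1\le i\le N\}}N\Big)^2\le\frac1{J\Lambda}-\frac{2(1-e^{-L/8})}N+\frac1N\le\frac C{NL}.$$
So $NE(\Psi|\mathbf X)$ equals $\sum_{i\le N}(r_i+\zeta_i)$, up to a term with variance $O(N/L)$. In this sum the $r$'s and the lags $k\le\gamma$ cancel, except at the ends of the block:
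$$\sum_{i=1}^N(r_i+\zeta_i)=2\sum_{i=1}^Ng_i+\frac1L\sum_{i=1}^N\sum_{k=L+1}^{2L}G_{i,i+k}+O(L).$$
The double sum, divided by $L$, has variance $O(N/L)$ by (4.3). Therefore
$$N\operatorname{Var}E(\Psi|\mathbf X)=f^2\sigma^2+O(L^{-1/2}). \tag{4.8}$$

*The variance of one cell.* For $i_l<t\le i_l+T_l$, $l\le J$, put $A_t=t-i_l$ and $W_t=w_{T_l}(A_t)$. For other $t$, put $W_t=0$. Since $E(1+\log T)^2\le C$, Lemma 2 gives
$$E\|W\|^2=J\Lambda(1+O(\Lambda^{-1/2})),\qquad E\|\nabla W\|^2+E\sum_tW_t^2\lambda^{2A_t/3}\le CJ. \tag{4.9}$$
The weights of each stored observation sum to zero, so its term $g_i$ drops out. Thus $Z=Z_1+Z_2-Z_3$, with
$$Z_1=\sum_tW_tG_{t-A_t,t},\quad Z_2=\frac1{2\gamma}\sum_{k=1}^\gamma\sum_t(W_t-W_{t+k})g_t,\quad Z_3=\frac1{2\gamma}\sum_{k=1}^\gamma\sum_tW_tG_{t-k,t}.$$

Let $\mathcal T$ be the σ-field generated by $i_1$ and the lifetimes. Then $E(Z|\mathcal T)=\sum_l\sum_kw_{T_l}(k)EG_{0k}$. This is a sum of $J$ independent terms of size $O(1+\log T_l)$, so its variance is $O(J)$. By (4.3), (4.9) and $\gamma^4\le\Lambda$,
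$$E\operatorname{Var}(Z_2|\mathcal T)+E\operatorname{Var}(Z_3|\mathcal T)\le C\gamma^2J+CJ\Lambda/\gamma\le CJ\Lambda/\gamma .$$

It remains to treat $Z_1$. For $j\ge0$, the conditional covariance of $G_{t-A_t,t}$ and $G_{t-j-A_{t-j},t-j}$ differs from $\Gamma_j$ by at most $C\lambda^{(j+A_t)/3}$. This follows from (4.1) if $j\ge A_t/2$. If $j<A_t/2$, both terms involve the same stored observation, and it follows from (4.2). By the Cauchy–Schwarz inequality,
$$\Big|\operatorname{Var}(Z_1|\mathcal T)-\sum_{t,t'}W_tW_{t'}\Gamma_{t-t'}\Big|\le C\|W\|\Big(\sum_tW_t^2\lambda^{2A_t/3}\Big)^{1/2}.$$
Since $\sum_tW_tW_{t-j}=\|W\|^2+O(j^2\|\nabla W\|^2)$, the double sum equals $f^2\tau^2\|W\|^2+O(\|\nabla W\|^2)$. Taking expectations and collecting terms, we get
$$\operatorname{Var}Z=J\Lambda\big(f^2\tau^2+O(\gamma^{-1/2})\big). \tag{4.10}$$
Insert (4.7), (4.8) and (4.10) into (4.6), and use $M/M'=1+O(\gamma^{-3})$. □

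**Proof of Theorem 1.** Put $\nu_0=\lceil\nu^{1/4}\rceil$. Berbee's (1979) lemma states that a random element can be replaced by a copy independent of another one, with failure probability equal to their $\beta$-coefficient. Apply it successively to the observations used in blocks $j\ge\nu_0$. They become independent of each other and of the earlier blocks, except on an event of probability at most $\sum_{j\ge\nu_0}\beta(L_j)=O(n^{-10})$. Since $|\hat\theta_n|\le B$, we may assume this independence. Note that the bias in Lemma 3 is $O(j^{-10})$ in block $j$.

Write $\Delta_j=\vartheta_j-\theta$ and $\eta_j=j^{-2/3}$. By (B) and monotonicity, $(x-\theta)(H(x)-p)\ge c(x-\theta)^2$ on $[-B,B]$ for some $c=c(B)\in(0,1)$. The truncation in (1.4) does not increase the distance to $\theta$. Hence, for $j\ge\nu_0$,
$$\begin{aligned}E\Delta_{j+1}^4&\le(1-4c\eta_j)E\Delta_j^4+C\eta_j^2L_j^2E\Delta_j^2+C\eta_j^4L_j^4\\&\le(1-c\eta_j)E\Delta_j^4+C\eta_j^3L_j^4 .\end{aligned}$$
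Iterating from $\lceil j/2\rceil$ gives
$$\|\Delta_j\|_4\le CL_jj^{-1/3},\qquad j\ge2\nu_0. \tag{4.11}$$

For large $j$, the truncation can be active only if $|\Delta_j|\ge1/2$. It therefore changes the update by $O(\eta_jL_j\Delta_j^2)$. Put $\xi_j=\Psi_j(\theta)-E\Psi_j(\theta)$. By (B) and Lemma 3,
$$f\Delta_j=-\xi_j-\xi_j'+\frac{\Delta_j-\Delta_{j+1}}{\eta_j}+O(L_j\Delta_j^2+j^{-10}).$$
Here $\xi_j'$ is $\Psi_j(\vartheta_j)-\Psi_j(\theta)$ minus its conditional mean given the earlier blocks. These are martingale differences with $E\xi_j'^2\le CL_j^2E|\Delta_j|$.

Sum over $2\nu_0\le j\le\nu$. By (4.11), each of the last three terms contributes $O(L_\nu^3\nu^{1/3})$ in $L^2$; for the term with $\Delta_j-\Delta_{j+1}$, use summation by parts. The first $2\nu_0$ iterates contribute $O(\nu^{1/4})$. Since $\nu=n^{1-o(1)}$,
$$\hat\theta_n-\theta=-\frac1{f\nu}\sum_{j=2\nu_0}^\nu\xi_j+R_n,\qquad \|R_n\|_2\le n^{-2/3+o(1)}. \tag{4.12}$$

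The $\xi_j$ are independent, with variances given by Lemma 4. The parameters $N$, $\Lambda$ and $M$ of block $j$ are slowly varying in $j$. Moreover $\nu N_\nu\sim n$, $\Lambda_\nu\sim\ell_n$, and the memory of block $\nu$ is asymptotic to $M_n$. Karamata's theorem now gives the stated mean squared error, because $\gamma_j\to\infty$ when $M_n\to\infty$. Finally, $|\xi_j|\le14L_\nu=n^{o(1)}$, so Lindeberg's condition holds in (4.12) when $M_n\to\infty$ and $\sigma,\tau>0$. □

## 5 Proofs of Theorem 2 and Proposition 1

In this section $\ell=\ell_n$, $M=M_n$ and $L=\lfloor\log n/\ell\rfloor$. Thus $\log L\sim\ell$ and $\rho^L=n^{-o(1)}$. Sums over pairs extend over $i\in S_t$, $t\le n$.

The first lemma is deterministic. It provides a function of the lag that is nearly additive on the pairs seen by any procedure with small memory.

**Lemma 5** *Fix $A,A'>0$, and put $\Sigma=A+A'\ell^2/M$. For large $n$ there are $\alpha\in[0,1]$ and $\phi:\mathbb N\to[0,1]$, with $\phi(k)=1$ for $k\ge L$, such that the following holds. For any sets satisfying (1.1), there are $c_1,\dots,c_n\in[0,1]$, all but $n/\ell^6$ of them equal to $\alpha/2$, with*
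$$\frac{n\alpha^2}A+\frac1{A'}\sum\big(\phi(t-i)-c_i-c_t\big)^2\le(1+o(1))\frac n\Sigma .$$
*The $o(1)$ does not depend on the sets.*

*Proof.* If $M>\ell^3$, take $\alpha=1$, $\phi\equiv1$ and $c_i=1/2$. Otherwise put $K=M\ell^6$, so that $\log(L/K)\sim\ell$, and
$$\chi(x)=\Big[\frac{\log(x/K)}{\log(L/K)}\Big]_0^1,\qquad\chi(0)=0 .$$
Let $T_i$ be the number of $t\le n$ with $i\in S_t$. Then the pairs seen are those with $i<t\le i+T_i$, and $\sum T_i\le Mn$. Put $d_i=\chi(T_i/e)$. It vanishes unless $T_i>K$, which happens for at most $n/\ell^6$ indices.

The sum $\sum_{k\le T}(\chi(k)-\chi(T/e))^2$ is zero for $T\le K$. For $T>K$ it is at most
$$\frac1{\log^2(L/K)}\sum_{k=1}^T\Big(1+\log\frac kT\Big)^2=(1+o(1))\frac T{\ell^2},$$
since $\int_0^1(1+\log x)^2dx=1$. Also, the sum of $d_t^2$ over all pairs is at most $Mn/\ell^6$. By Minkowski's inequality,
$$\sum(\chi(t-i)-d_i-d_t)^2\le(1+o(1))Mn/\ell^2 .$$
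Now take $\alpha=A/\Sigma$, $\phi=\alpha+(1-\alpha)\chi$ and $c_i=\alpha/2+(1-\alpha)d_i$. □

Next we introduce an auxiliary model. Fix an integer $\kappa\ge4$, and let $a,a',a_1,a_2,\dots$ be independent with density $\pi(a)\propto(1-\kappa^2a^2)_+^\kappa$. Put $\iota=-(\log\pi)''\ge0$. Beta integrals give
$$I:=E\iota(a)=\frac{\kappa^3(2\kappa+1)}{\kappa-1},\qquad \operatorname{Var}a=\frac1{\kappa^2(2\kappa+3)},\qquad E\iota(a)^2<\infty .$$
Let $Q(x)=1/(1+e^{-x})$, choose $b$ with $EQ(b+a+a')=p$, and put
$$\bar v=EQ'(b+a+a'),\qquad v^*=\max_{|x-b|\le3/\kappa}Q'(x).$$
Take $\alpha$, $\phi$ and $\Sigma$ from Lemma 5, with $A=4/I$ and $A'=1/v^*$. The parameter of the model is $u$, with $|u|\le u_n=n^{-2/5}$. Given the $a_i$, let $Y_{it}$, $i<t\le n$, be independent Bernoulli variables with means
$$q_{it}=Q\big(b+a_i+a_t+u\,\phi(|t-i|)\big). \tag{5.1}$$

**Lemma 6** *Consider a procedure with memory $M$ and a fixed seed, which observes $Y_{it}$ for $i\in S_t$, $t\le n$. The Fisher information about $u$ in its observations is at most $(1+o(1))n/\Sigma$, uniformly in $u$ and in the procedure.*

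*Proof.* The record $\omega$ of observed values ranges over a finite set. It determines the sets $S_t$, and hence the numbers $c_i=c_i(\omega)$ of Lemma 5. The joint density of $\mathbf a=(a_1,\dots,a_n)$ and $\omega$ is
$$P_u(\mathbf a,\omega)=\prod_i\pi(a_i)\prod_{t\le n,\ i\in S_t}q_{it}^{Y_{it}}(1-q_{it})^{1-Y_{it}} .$$
Let $P_u(\omega)$ be its integral over $\mathbf a$. For each fixed $\omega$, introduce the operator
$$\partial=\frac{\partial}{\partial u}-\sum_ic_i(\omega)\frac\partial{\partial a_i}.$$
Since $\pi$ is twice continuously differentiable with compact support, $\int\partial P_u\,d\mathbf a=P_u'(\omega)$ and $\int\partial^2P_u\,d\mathbf a=P_u''(\omega)$, where primes are derivatives in $u$. Now use the Cauchy–Schwarz inequality, the identity $(\partial P)^2/P=\partial^2P-P\,\partial^2\log P$, and $\sum_\omega P_u''(\omega)=0$. They give
$$\begin{aligned}\sum_\omega\frac{P_u'(\omega)^2}{P_u(\omega)}&\le-E\,\partial^2\log P_u(\mathbf a,\omega)\\&=E\sum q_{it}(1-q_{it})\big(\phi(t-i)-c_i-c_t\big)^2+E\sum_ic_i^2\,\iota(a_i).\end{aligned}$$
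This is a form of the missing information principle (Louis, 1982). It allows $c_i$ to depend on the whole record, which is why adaptive storage causes no difficulty.

For large $n$ we have $q_{it}(1-q_{it})\le v^*=1/A'$. By the Cauchy–Schwarz inequality,
$$E\sum_ic_i^2\iota(a_i)\le\frac{n\alpha^2I}4+\big(nE\iota(a)^2\big)^{1/2}\Big(\frac n{\ell^6}\Big)^{1/2}=\frac{n\alpha^2}A+O(n\ell^{-3}).$$
Since $\Sigma=O(\ell^2)$, Lemma 5 completes the proof. □

We now realize (5.1) within $\mathcal P$. Put
$$\sigma_0^2=4\operatorname{Var}E\big(Q(b+a+a')\,|\,a\big)>0,\qquad \tau_0^2=p(1-p)-\sigma_0^2/2 .$$

**Lemma 7** *For large $n$ and each $|u|\le u_n$ there is a member of $\mathcal P$, with $\beta(1)\le n^{-1/3}$, such that uniformly in $u$,*
$$\theta=-\bar vu+O(u_n^2),\qquad\sigma\to\sigma_0,\qquad\tau\to\tau_0 .$$
*Up to total variation distance $O(n^{-4})$, its kernel values for $i<t\le n$ are distributed as $(1-p-Y_{it})\{v_i+v_t\}$. Here $Y$ follows (5.1), the $v_i$ are i.i.d. uniform on $[0,1]$ and independent of $Y$, and $\{\cdot\}$ is the fractional part.*

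*Proof. The kernel.* Let $m=n^6$. An observation is $x=(a,v,s,R)$, with a label $s\in\{1,\dots,m\}$ and a table $R\in[0,1]^m$. If $s>s'$, put
$$Y(x,x')=Y(x',x)=1\{R(s')\le Q(b+a+a'+u)\}.$$
If $s=s'$, put $Y=0$. Let $h(x,x')=(1-p-Y(x,x'))\{v+v'\}$.

*The process.* Let all $a_i$, $v_i$ and $s_i$, $i\in\mathbb Z$, be independent, with $a_i\sim\pi$ and with $v_i$ and $s_i$ uniform. Given these, the entries $R_i(s)$ are independent. Suppose there is exactly one $t$ with $0<|t-i|\le L$ and $s_t=s$. Then $R_i(s)$ has a density that is constant on each side of $Q(b+a_i+a_t+u)$ and gives mass $q_{it}$ to the left side. All other entries are uniform. Each table thus has at most $2L$ non-uniform entries, each within total variation distance $u_n$ of uniform.

The labels $s_{1-L},\dots,s_{n+L}$ are distinct with probability $1-O(n^{-4})$. On that event, different pairs $i<t\le n$ use different entries. Since $\phi(k)=1$ for $k\ge L$, the $Y(X_i,X_t)$ then follow (5.1). This proves the last claim.

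*Condition (A).* The process is a stationary function of an i.i.d. sequence, with $X_i$ depending on positions $i-L,\dots,i+L$. Hence $\beta(k)=0$ for $k>2L$. Replacing the tables $R_i$, $-L<i\le L$, by uniform ones makes $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$ independent. It changes the law by at most $4L^2u_n$. So $\beta(1)\le12L^2u_n\le n^{-1/3}\le\rho^{2L}$ for large $n$, and (A) holds.

*Conditions (B) and (C).* For independent $X$ and $X'$, the labels coincide or the entry used is non-uniform with probability $O(L/m)$. Therefore
$$p_1:=P(Y(X,X')=1)=p+\bar vu+O(u_n^2).$$
The density of $H$ is $p_1/p$ on $(-p,0)$ and $(1-p_1)/(1-p)$ on $(0,1-p)$. Hence $f=1+O(u_n)$ and $\theta=-(p_1-p)/f$, as claimed.

The density jumps at zero by at most $2|\theta|/(p(1-p))$. On $[-p,1-p]$, the error in (B) vanishes unless $x$ and $\theta$ have opposite signs. In that case it is at most
$$\frac{2|\theta||x|}{p(1-p)}\le B(x-\theta)^2 .$$
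Outside this interval, the error is at most $2|x-\theta|$, and $|x-\theta|\ge p(1-p)/2$. So (B) holds. Condition (C) holds because $\{v_0+v_k\}$ is uniform and independent of $Y(X_0,X_k)$.

*The variances.* The non-zero lags contribute $O(L\beta(1))=o(1)$ to $\sigma^2$ and $\tau^2$. At lag zero, $Eg^2=\operatorname{Cov}(\psi(X,X'),\psi(X,X''))$ for three independent observations. At a cost of $o(1)$, we may take their tables uniform, their labels distinct, and $\theta=u=0$. This gives $Eg^2\to\sigma_0^2/4$, and so $\Gamma_0=p(1-p)-2Eg^2\to\tau_0^2$. □

**Proof of Theorem 2.** Let $\mathcal P_n$ be the family in Lemma 7. We may truncate $\tilde\theta_n$ to $[-1,1]$. At a cost of $O(n^{-4})$ in risk, we may then assume that the procedure observes the $Y_{it}$ of (5.1), with the $v_i$ included in its seed.

Give $u$ the prior with density proportional to $1-u^2/u_n^2$ squared, on $[-u_n,u_n]$. Its Fisher information is $O(n^{4/5})=o(n/\Sigma)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error from below by the reciprocal of the mean Fisher information of the data plus that of the prior. Apply it for each seed. By Lemma 6, every estimator of $u$ has Bayes risk at least $(1-o(1))\Sigma/n$. Since $\theta=-\bar vu+O(n^{-4/5})$,
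$$\sup_{\mathcal P_n}nE(\tilde\theta_n-\theta)^2\ge(1-o(1))\Big(\frac{4\bar v^2}I+\frac{\bar v^2}{v^*}\,\frac{\ell^2}M\Big).$$

It remains to choose $\kappa$. The function $a\mapsto E(Q(b+a+a')|a)$ has Lipschitz constant at most $v^*$ on the support of $\pi$, so $\sigma_0^2\le4v^{*2}\operatorname{Var}a$. As $\kappa\to\infty$, we have $I\operatorname{Var}a\to1$ and $\sigma_0\to0$, while $\bar v$, $v^*$ and $\tau_0^2$ all tend to $p(1-p)$. For a sufficiently large fixed $\kappa$, therefore,
$$\frac{4\bar v^2}I\ge(1-\varepsilon/2)\sigma_0^2,\qquad \frac{\bar v^2}{v^*}\ge(1-\varepsilon/2)\tau_0^2,\qquad\sigma_0\le\tau_0 .\qquad\square$$

**Proof of Proposition 1.** Let $w_i$ be the total weight of the pairs containing $i$. The variance in question is
$$V=\frac{\sigma^2}4\sum_iw_i^2+\tau^2\sum w_{it}^2 .$$
By (2.1), $\sum_{k<L}|\sum_iw_{i,i+k}|\to0$. Apply Lemma 5 with $A=\sigma^2$ and $A'=\tau^2$, so that $\Sigma=V_n$. Then
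$$1+o(1)=\sum w_{it}\phi(t-i)=\sum_iw_ic_i+\sum w_{it}\big(\phi(t-i)-c_i-c_t\big).$$
Since $4\sum c_i^2\le n\alpha^2+4n/\ell^6$, the Cauchy–Schwarz inequality gives $1+o(1)\le(1+o(1))Vn/V_n$. This is the first claim.

If the weights are non-negative, all but $o(1)$ of the weight lies on pairs whose first index has $T_i\ge L$. There are at most $Mn/L$ such indices. Hence $\sum w_i^2\ge(1-o(1))L/(Mn)$, which is the second claim. □

## References

Berbee, H.C.P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts 112, Amsterdam.

Dorfman, R. and Levy, K.Y. (2022). Adapting to mixing time in stochastic optimization with Markovian data. arXiv:2202.04428.

Frikha, N. (2016). Multi-level stochastic approximation algorithms. *Ann. Appl. Probab.* **26**, 933–985.

Giles, M.B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607–617.

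Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Holst, U. (1987). Recursive estimation of quantiles using recursive kernel density estimators. *Sequential Anal.* **6**, 219–237.

Hössjer, O. (1997). Recursive U-quantiles. *Sequential Anal.* **16**, 119–129.

Kar, P., Sriperumbudur, B.K., Jain, P. and Karnick, H.C. (2013). On the generalization ability of online learning algorithms for pairwise loss functions. arXiv:1305.2505.

Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B* **44**, 226–233.

Nunkesser, R. (2026). Exact online $Q_n$ estimation: exploiting sliding-window rank invariance. arXiv:2611.26852.

Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**, 838–855.

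Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

Vitter, J.S. (1985). Random sampling with a reservoir. *ACM Trans. Math. Software* **11**, 37–57.

Wang, Y., Khardon, R., Pechyony, D. and Jones, R. (2013). Online learning with pairwise loss functions. arXiv:1301.5332.

Wendler, M. (2011). Bahadur representation for U-quantiles of dependent data. *J. Multivariate Anal.* **102**, 1064–1079.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* **35**, 237–252.
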